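\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf\large The Exact Absolute Stability Threshold of an Integral Boundary Feedback for Reaction-Diffusion Equations with Zero or Small Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the feedback $u=-r\int_0^1xy\,dx$ for a one-dimensional reaction-diffusion equation whose damping term is only known to lie in a sector $[0,K]$. The damping may be nonlinear and may vary arbitrarily in space and time. For Dirichlet actuation, every gain $r>0$ and every finite $K\ge0$, we prove that the closed loop is exponentially stable, uniformly over the sector, if and only if the reaction coefficient is below the root of an explicit equation. The worst damping is a time-independent step function. The same characterization holds for the Robin penalization when the penalty parameter is small enough, depending on $r$ and $K$. The threshold decreases strictly with $K$, so added damping can destabilize the loop. As an application, we obtain a sharp contraction condition for solutions of bounded amplitude of the forced Chafee-Infante equation with Dirichlet actuation.
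\end{abstract}

\section{Introduction.}
The subject of this paper is the closed loop system
\begin{align}
&y_t-y_{xx}=\alpha y-g(t,x,y),\qquad t>0,\quad 0<x<1,\label{pde}\\
&y(t,0)=0,\qquad \epsilon y_x(t,1)+y(t,1)=u(t):=-r\int_0^1xy(t,x)\,dx.\label{bc}
\end{align}
Here $r>0$ is the gain, and time is scaled so that the diffusion coefficient is one. The value $\epsilon=0$ gives Dirichlet control, and $\epsilon>0$ gives its boundary penalization. The damping $g$ is an unknown Borel function satisfying
\begin{equation}\label{sector}
g(t,x,0)=0,\qquad 0\le g(t,x,y)/y\le K\quad(y\ne0),
\end{equation}
where $0\le K<\infty$.

Karafyllis and Krstic \cite{KK1} used this feedback, with $\epsilon=0$ and $r\approx2.823$, to stabilize the Chafee-Infante equation ($g=\delta y^3$) globally for $\alpha$ up to about $1.34\pi^2$. Kundu and Singh \cite{KS} introduced the penalized loop and proved its stability for $r^2\le3\epsilon/2$ and $\alpha<1$. Their $L^2$ decay estimate uses only the sign of the damping. This suggests the question answered here: how large can $\alpha$ be if one knows only the sign of the damping and a bound on its size?

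This is a problem of absolute stability. Sufficient conditions for boundary controlled equations with linearly bounded nonlinearities are given in \cite{Ka,KK1,KK2,LP}, and \cite{KK2} also bounds the input-to-state gains that boundary feedback can achieve. For a thermostat model with one scalar nonlinearity, a sufficient condition is derived from the Popov criterion in \cite{GM}. We know of no necessary and sufficient condition for \eqref{pde}--\eqref{sector}. When $r=\epsilon=0$, the comparison principle shows that the worst case is $g=0$ and the threshold is $\pi^2$. The feedback destroys that principle, since a positive state produces a negative control.

Let $\lambda_*(\epsilon)$ be the supremum of all $\lambda$ for which there is a constant $C$ such that
\begin{equation}\label{decay}
\norm{y(t)}\le Ce^{(\alpha-\lambda)t}\norm{y(0)},\qquad t\ge0,
\end{equation}
for every $g$ satisfying \eqref{sector} and every solution $y$. This number does not depend on $\alpha$. The loop is \emph{absolutely stable}, that is, exponentially stable uniformly in $g$, exactly when $\alpha<\lambda_*(\epsilon)$.

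Let $\omega_*=4.4934\ldots$ be the first positive root of $\tan\omega=\omega$. For $\lambda=\omega^2\in[\pi^2,\omega_*^2]$, put $\kappa^2=K-\lambda$ and $\zeta=1-\pi/\omega$, and define
\begin{equation}\label{F}
F_\epsilon(\lambda)=r\Big(\frac{\pi}{\omega^3}-\frac{\cosh\kappa\zeta-1+\zeta}{\kappa^2}+\frac{\sinh\kappa\zeta}{\kappa^3}\Big)-\frac{\sinh\kappa\zeta}{\kappa}-\epsilon\cosh\kappa\zeta .
\end{equation}
This expression is real and entire in $\kappa^2$. For $0\le\epsilon<r/\pi^2$, let $\Lambda_\epsilon=\Lambda_\epsilon(r,K)$ be its smallest zero. Our results are the following.
\begin{itemize}
\item For every $r>0$ and $K\ge0$, we have $\lambda_*(0)=\Lambda_0$ (Theorem \ref{thD}).
\item There is $\epsilon_0(r,K)>0$ such that $\lambda_*(\epsilon)=\Lambda_\epsilon$ for $0<\epsilon\le\epsilon_0$ (Theorem \ref{thP}). The number $\epsilon_0$ is not explicit.
\item In both cases a worst damping is $g=K\one_{\{x>\pi/\sqrt{\Lambda_\epsilon}\}}y$. No nonlinearity and no switching in time gives a larger growth rate.
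\item For $\epsilon=0$, the Aizerman property fails for every $K>0$, and $\Lambda_0(r,3\delta A^2)$ is the sharp contraction threshold for forced Chafee-Infante solutions bounded by $A$ (Section \ref{secE}).
\end{itemize}

The number $\Lambda_\epsilon$ is an eigenvalue of Fu\v c\'\i k type; spectra of this kind with integral conditions are computed in \cite{Se}. Its eigenfunction gives $\lambda_*(\epsilon)\le\Lambda_\epsilon$ at once. The difficulty in the reverse inequality is that the feedback can keep creating new sign changes. We pass to a trajectory of maximal growth, an idea familiar from finite-dimensional absolute stability \cite{Ba}. At a time when its mass is largest, we move the ends of its nodal intervals at unit speed and apply a boundary point lemma to the enclosed mass. This is related to mass comparison \cite{Va} and to two-point maximum principles \cite{AC}. Cumulative masses under a cap on the total mass, and the profile $\Phi$ below, also occur in \cite{BBNP}.

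We use the following notation.
\begin{itemize}
\item $\norm{\cdot}$ and $(\cdot,\cdot)$ are the norm and inner product of $L^2(0,1)$, and $\norm{\cdot}_s$ is the $H^s$-norm. We write $y^\pm=\max\{\pm y,0\}$. An interval $(a,b)$ is empty if $b\le a$.
\item A solution is continuous in time with values in $L^2$, and lies in $L^2_{\rm loc}(H^2)\cap H^1_{\rm loc}(L^2)$ after the initial time.
\item $S(x)=\sin x-x\cos x=\int_0^x\tau\sin\tau\,d\tau$, and $\Phi=S/\pi$. On $[0,\pi]$, the function $\Phi$ increases from $0$ to $1$.
\end{itemize}

Section 2 introduces extremal solutions, and Section 3 derives mass estimates for them. The Dirichlet and penalized problems are settled in Sections 4 and 5. Section 6 contains examples, and the Appendix proves a regularity lemma.

\section{Threshold and Extremal Solutions.}
As $g$ ranges over \eqref{sector}, the solutions of \eqref{pde} are exactly the solutions of
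\begin{equation}\label{lin}
y_t=y_{xx}+(\alpha-c(t,x))y,\qquad 0\le c\le K,
\end{equation}
with $c$ measurable. Changing $\alpha$ multiplies them by an exponential in $t$.

For $\lambda=\omega^2\in[\pi^2,\omega_*^2]$, we set
\[
d=\omega-\pi<1.36,\qquad k=K/\lambda,\qquad R=r/\lambda .
\]
Let $s$ solve $s''=(k-1)s$ with $s(0)=0$ and $s'(0)=1$. Equivalently,
\begin{equation}\label{volt}
s(x)=\sin x+k\int_0^x\sin(x-\tau)s(\tau)\,d\tau .
\end{equation}
On $[0,\pi/2]$ we therefore have $s\ge\sin$ and $s'\ge\cos$, and both $s$ and $s'$ increase with $k$.

\begin{lemma}\label{Lroot}
Let $0\le\epsilon<r/\pi^2$. Then $\Lambda_\epsilon\in(\pi^2,\omega_*^2)$ exists, and $\lambda_*(\epsilon)\le\Lambda_\epsilon$. As $K\to\infty$, $\Lambda_\epsilon$ decreases strictly to $\pi^2$. Moreover, $F_0<0$ on $(\Lambda_0,\omega_*^2]$, and $\Lambda_\epsilon=\Lambda_0-C_0\epsilon+O(\epsilon^2)$ for some $C_0=C_0(r,K)>0$.
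\end{lemma}
\begin{proof}
Put $\phi(x)=\omega^{-1}\sin\omega x$ for $\omega x\le\pi$, and $\phi(x)=-\omega^{-1}s(\omega x-\pi)$ for $\omega x\ge\pi$. Then $\phi\in H^2$ and $\phi''+(\lambda-K\one_{\{\omega x>\pi\}})\phi=0$. Direct integration gives $F_\epsilon(\lambda)=\epsilon\phi'(1)+\phi(1)+r(x,\phi)$, that is,
\begin{equation}\label{Fs}
\omega^3F_\epsilon(\lambda)=r\pi-r\int_0^d(\pi+\tau)s(\tau)\,d\tau-\omega^2s(d)-\epsilon\omega^3s'(d).
\end{equation}
Thus $F_\epsilon(\pi^2)=r/\pi^2-\epsilon>0$. For $\lambda>\pi^2$, $F_\epsilon(\lambda)$ decreases strictly to $-\infty$ as $K\to\infty$. Comparison with $K=0$ gives $F_\epsilon(\omega_*^2)\le\omega_*^{-1}\sin\omega_*<0$. This proves the existence of $\Lambda_\epsilon$ and its dependence on $K$. At $\lambda=\Lambda_\epsilon$, the function $e^{(\alpha-\lambda)t}\phi$ solves \eqref{lin} and \eqref{bc}, so $\lambda_*(\epsilon)\le\Lambda_\epsilon$.

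Next, by \eqref{volt}, the function $f(\tau)=s(\tau d)$ satisfies
\[
f(\tau)=\sin(\tau d)+\frac{Kd}{(\pi+d)^2}\int_0^\tau\sin\big((\tau-\tau')d\big)f(\tau')\,d\tau',\qquad 0\le\tau\le1 .
\]
Every term of its Neumann series is nondecreasing in $d\in[0,\pi/2]$. By \eqref{Fs}, $\omega^3F_0$ has a negative derivative in $\omega$. Hence $\Lambda_0$ is the only zero of $F_0$, and it is simple. Since $F_\epsilon=F_0-\epsilon s'(d)$ and $s'(d)>0$, the expansion follows from the implicit function theorem.
\end{proof}

\begin{lemma}\label{Lreg}
Let $\alpha\in[\pi^2,\omega_*^2]$ and $\epsilon\in[0,1]$. There is $C=C(r,K)$ such that every solution of \eqref{lin}, \eqref{bc} satisfies
\[
\sup_{0\le t\le1}\norm{y(t)}^2+\sup_{1/2\le t\le1}\norm{y(t)}_{7/4}^2+\int_{1/2}^1\big(\norm{y}_2^2+\norm{y_t}^2\big)dt\le C\norm{y(0)}^2 .
\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

The \emph{mass} of a solution is $I(t)=\max\{(x,y^+(t)),(x,y^-(t))\}$. An \emph{extremal solution} for $(\lambda,\epsilon)$ is a solution of \eqref{lin}, \eqref{bc} on $(-\infty,0]$, with $\alpha=\lambda$ and some $c$, which is bounded in $H^{7/4}$ and satisfies
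\[
I(t)\le I(0)=1\qquad\text{for all }t\le0 .
\]
If $y$ is extremal, then so is $-y$.

\begin{lemma}\label{Lext}
Let the parameters $(\lambda,\epsilon)$ range over $[\pi^2,\omega_*^2]\times[0,1]$.
\begin{itemize}
\item[(i)] If $\lambda>\lambda_*(\epsilon)$, there is an extremal solution for $(\lambda,\epsilon)$.
\item[(ii)] Suppose $y_j$ is extremal for $(\lambda_j,\epsilon_j)\to(\lambda,\epsilon)$. Then a subsequence converges in $C^1[0,1]$, locally uniformly in $t\le0$, to an extremal solution for $(\lambda,\epsilon)$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $(x,|y|)\le2I$, Ehrling's lemma gives $\norm{y}\le\tau\norm{y}_{7/4}+C_\tau I$ for every $\tau>0$. With Lemma \ref{Lreg}, we obtain
\begin{equation}\label{iter}
\norm{y(t+1)}_{7/4}\le\tfrac12\norm{y(t)}_{7/4}+CI(t).
\end{equation}
Hence extremal solutions are bounded in $H^{7/4}$ by a common constant. Lemma \ref{Lreg}, the compact embedding $H^{7/4}\subset C^1$ and the Arzel\`a--Ascoli theorem give the convergence in (ii). Along a further subsequence the coefficients $c_j$ converge weakly$^*$, so we can pass to the limit in \eqref{lin} and \eqref{bc}.

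In (i), the solutions with $\alpha=\lambda$ and $\norm{y(0)}=1$ are not uniformly bounded in $L^2$. By \eqref{iter}, neither are their masses. For large $j$, choose such a solution $y_j$ whose mass first reaches the value $j$ at a time $t_j$. Lemma \ref{Lreg} implies $t_j\to\infty$. By \eqref{iter}, the functions $y_j(t_j+\cdot)/j$ are uniformly bounded in $H^{7/4}$ on $[1-t_j,0]$. The same compactness argument gives an extremal limit.
\end{proof}

\section{Mass Estimates.}
Throughout this section, $y$ is extremal for $(\lambda,\epsilon)$, where $\pi^2<\lambda\le\omega_*^2$ and $0\le\epsilon\le1$. We take $\omega x$ and $\lambda t$ as new variables. The system becomes
\begin{equation}\label{sc}
\begin{gathered}
y_t=y_{xx}+(1-c)y\quad\text{on }(0,\omega),\qquad 0\le c\le k,\qquad y(t,0)=0,\\
\epsilon\omega y_x(t,\omega)+y(t,\omega)=-Rm(t),\qquad m=\int xy .
\end{gathered}
\end{equation}
Unmarked spatial integrals are now over the open interval $(0,\omega)$. Write $p=y^+$ and $n=y^-$, and let $p_0,n_0$ be their values at $t=0$. After multiplying $y$ by a constant, we have
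\[
I(t)=m^-+\int xp=m^++\int xn\le1=I(0).
\]
The functions $p$ and $n$ are Lipschitz in $x$, uniformly in $t$. We also put $R_1=R-\epsilon+\epsilon k$.

\subsection{Moving weights.}
Given a Borel weight with $0\le\psi(x)\le x$, we consider two cases:
\[
\begin{array}{lllll}
\text{(P)}&v=p,&q=0,&\hat\psi=\psi,&\mu=\int\psi p;\\[1mm]
\text{(N)}&v=n,&q=k,&\hat\psi=\psi-x,&\mu=m^++\int\psi n=I+\int\hat\psi n .
\end{array}
\]
In both cases $0\le\mu\le1$.

\begin{lemma}\label{Lmass}
For almost every $t$, $v_{xx}$ is a finite measure, and for every weight $\psi$,
\begin{equation}\label{mass}
\mu_t\le\int\hat\psi\,v_{xx}+\mu+q(1-\mu).
\end{equation}
Furthermore,
\begin{equation}\label{res}
\epsilon m_t\le(1+\epsilon)n(t,\omega)+\epsilon k-R_1m .
\end{equation}
\end{lemma}
\begin{proof}
By Kato's inequality and the boundedness of $v_x$, the distribution $\sigma=v_{xx}+v-v_t$ is a finite measure with $\sigma\ge cv\ge0$. This proves \eqref{mass} in case (P).

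Let $J=\omega y_x(t,\omega)-y(t,\omega)$. From \eqref{sc},
\begin{equation}\label{mJ}
m_t=J+m-\int cxy,\qquad \epsilon J=-Rm-(1+\epsilon)y(t,\omega).
\end{equation}
Since $-\int cxy\le k\int xn\le k(1-m)$, we get \eqref{res}.

In case (N), we have $\int xn_{xx}=\omega n_x(t,\omega-)-n(t,\omega)\le-J\one_{\{y(t,\omega)<0\}}$. Also
\[
J\big(\one_{\{m>0\}}-\one_{\{y(t,\omega)<0\}}\big)\le0 .
\]
Indeed, the two indicators agree if $\epsilon=0$, while for $\epsilon>0$ the sign follows from \eqref{mJ}. Differentiating $I=m^++\int xn$ now gives $I_t\le I+\int cxn-\int x\,d\sigma$. Therefore
\[
\mu_t\le\int\hat\psi\,n_{xx}+\mu+\int cxn-\int\psi\,d\sigma\le\int\hat\psi\,n_{xx}+\mu+k\int(x-\psi)n .
\]
The last integral equals $I-\mu\le1-\mu$.
\end{proof}

We now let the weight depend on a parameter $\eta\in[0,\ell]$. Let $\theta$ be positive, continuous, concave and piecewise affine on $[0,\ell]$, and define
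\[
Lf=f''-2\frac{\theta'}{\theta}f' .
\]
We call a family $\chi(\eta,x)$ \emph{compatible} with $\theta$ if
\[
\int\chi\,v''\le L\int\chi\,v
\]
as distributions in $\eta$, for every Lipschitz $v\ge0$ such that $v(0)=0$ and $v''$ is a finite measure. Sums and positive multiples of compatible families are compatible. If $\hat\psi$ is compatible, then \eqref{mass} gives
\begin{equation}\label{sub}
\mu_t\le L\mu+\mu+q(1-\mu).
\end{equation}

\begin{lemma}\label{Lblocks}
The following families are compatible with $\theta$, provided their supports stay in $[0,\omega]$.
\begin{itemize}
\item[(i)] $x\one_{(0,b-\eta)}$, if $\theta'/\theta\ge-1/(b-\eta)$ for $\eta<b$.
\item[(ii)] $-x\one_{(0,a+\eta)}$, if $\theta'/\theta\ge1/(a+\eta)$.
\item[(iii)] $x\one_{(a+\eta,b-\eta)}$, if $\theta'/\theta\ge1/(a+\eta)$ for $\eta<(b-a)/2$.
\item[(iv)] $-\theta(\eta)h(x+\eta)$, for any bounded Borel function $h\ge0$.
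\item[(v)] $-\theta(\eta)\one_{(\max\{a-\eta,\eta\},\,a+\eta)}$, for any $a\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $P(b)=\int_0^bxv$. Then $P'\ge0$, and $\int_0^bxv''=P''(b)-2P'(b)/b$ for almost every $b$. This gives (i) and (ii). Their sum gives (iii) for $\eta<(b-a)/2$. At $\eta=(b-a)/2$, the derivative of $\int\chi v$ jumps upward to zero, which preserves the inequality.

In (iv) and (v), write $\chi=-\theta\chi_1$ and $U=\int\chi_1v\ge0$. In (iv) we have $U''=\int\chi_1v''$. In (v) we have $U''\le\int\chi_1v''$, because the lower endpoint is convex in $\eta$ and both endpoints have unit speed. Since $\theta$ is concave,
\[
L(\theta U)=\theta U''+\big(\theta''-2\theta'^2/\theta\big)U\le\theta\int\chi_1v''.\qedhere
\]
\end{proof}

Every mass $\mu$ used below is continuous on $[0,\ell]\times(-\infty,0]$. Its derivatives $\mu_t$ and $\mu_\eta$ are locally square integrable in $0<\eta<\ell$.

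\begin{lemma}\label{Lcomp}
Let such a function $\mu$ satisfy \eqref{sub} and $0\le\mu\le1$. Let $Z\in W^{2,\infty}(0,\ell)$ be positive on $[0,\ell]$.
\begin{itemize}
\item[(i)] Suppose $LZ+Z+q(1-Z)\le0$, and $\mu\le Z$ at $\eta=0,\ell$ for all $t$. Then $\mu\le Z$ everywhere.
\item[(ii)] Suppose $LZ+Z+q(1-Z)=0$, $Z(0)=1$ and $Z'(0)=0$. If $\mu(\eta,0)=1-o(\eta)$ as $\eta\to0$, then $Z(\ell)\le\sup_t\mu(\ell,t)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For $\rho>1$, the function $\rho Z$ is also a supersolution, and $f=(\mu-\rho Z)^+$ vanishes near both ends. Since $(L+1-q)Z\le0$, testing with $f\theta^{-2}$ yields
\[
\frac12\frac{d}{dt}\int_0^\ell\frac{f^2}{\theta^2}\le-\int_0^\ell\frac{f_\eta^2-(1-q)f^2}{\theta^2}\le-\int_0^\ell\frac{Z^2}{\theta^2}\Big|\Big(\frac fZ\Big)_\eta\Big|^2\le-c_0\int_0^\ell\frac{f^2}{\theta^2}
\]
for some $c_0>0$. As $f$ is bounded for $t\le0$, it vanishes. Now let $\rho\to1$.

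(ii) Otherwise, for small $\tau>0$, the solution with initial data $(1,-\tau)$ is still positive and exceeds $\sup_t\mu(\ell,t)$ at $\ell$. Part (i) then gives $\mu(\eta,0)\le1-\tau\eta+o(\eta)$, a contradiction.
\end{proof}

Our comparison functions are
\[
G_z(b)=1-\frac1z\int_z^bx\,s(x-z)\,dx,\qquad Y_z(b)=\cos(z-b)+\frac{S(z-b)}{z}.
\]
They solve $f''-2f'/b+f+q(1-f)=0$ with $q=k$ and $q=0$, respectively. Both have value $1$ and slope $0$ at $b=z$. Note that $Y_z'(b)=(b/z)\sin(z-b)$ and $Y_\pi=\Phi$.

\begin{lemma}\label{Lin}
For $0\le b\le\pi$ and $t\le0$, we have $\int_0^bxy^\pm\,dx\le\Phi(b)$.
\end{lemma}
\begin{proof}
Let $0<z<\pi$. Use case (P) with $\psi=x\one_{(0,z-\eta)}$, $\theta=z-\eta$ and $Z=Y_z(z-\eta)$. Then $Z(0)=1$ and $Z\ge Y_z(0)=z^{-1}\sin z>0$. Also $\mu(\ell,t)\to0$ uniformly in $t$ as $\ell\uparrow z$. Lemma \ref{Lcomp}(i) gives $\int_0^bxp\le Y_z(b)$ for $b\le z$. Let $z\uparrow\pi$, and apply the result to $-y$ as well.
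\end{proof}

For $\pi\le z\le\omega$, define
\[
B(z)=R_1G_z(\omega)+\frac{1+\epsilon}{\omega}G_z'(\omega)-\epsilon k .
\]
The equation for $G_\pi$ and \eqref{Fs} give
\begin{equation}\label{BF}
B(\pi)=\frac{\omega}{\pi}F_\epsilon(\lambda).
\end{equation}
We call a pair $(a,z)\in[0,\pi]\times[\pi,\omega)$ \emph{admissible} if
\[
B(z)>R_1\Phi\big((a+z-\omega)^+\big)
\]
and, when $\epsilon>0$, also $R>\epsilon$ and $a+z\le\omega$.

\begin{lemma}\label{Lout}
Let $(a,z)$ be admissible. Then, for $0\le\eta\le\omega-z$ and $t\le0$,
\begin{equation}\label{outer}
m^++\int_{(0,a-\eta)\cup(z+\eta,\omega)}xn\,dx\le G_z(z+\eta).
\end{equation}
Moreover, $n_0$ does not vanish identically on $[a,z]$.
\end{lemma}
\begin{proof}
Put $\ell=\omega-z$ and $\Phi_0=\Phi((a-\ell)^+)$, and denote the left side of \eqref{outer} by $\mu$. By Lemma \ref{Lblocks}(i) and (ii), it satisfies \eqref{sub} with $\theta=z+\eta$ and $q=k$. The function $G_z$ decreases on $[z,\omega]$, and admissibility gives $G_z(\omega)>\Phi_0\ge0$. We claim that
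\begin{equation}\label{strict}
M:=\sup_t\mu(\ell,t)<G_z(\omega).
\end{equation}

Suppose instead that $M=\rho G_z(\omega)$ with $\rho\ge1$. Lemma \ref{Lcomp}(i) gives $\mu\le\rho G_z(z+\eta)$. Let $\tau>0$ be small, and consider any time at which $\mu(\ell,t)\ge M-\tau^2$. Then
\[
\tau\omega\,n(t,\omega)-C\tau^2\le\mu(\ell-\tau,t)-\mu(\ell,t)\le-\rho\tau G_z'(\omega)+C\tau^2 .
\]
By Lemma \ref{Lin}, we also have $m(t)\ge M-\tau^2-\Phi_0>0$. At all such times, the right side of \eqref{res} is therefore at most
\[
-\rho B(z)+R_1\Phi_0+C\tau<0 .
\]
If $\epsilon=0$, this contradicts $n(t,\omega)=Rm(t)$. If $\epsilon>0$, then $\mu(\ell,\cdot)=m^+$, so $m_t$ is below a fixed negative constant whenever $m\ge M-\tau^2$. Going backward from such a time, $m$ is unbounded, which is impossible. This proves \eqref{strict}.

Now \eqref{outer} follows from Lemma \ref{Lcomp}(i). If $n_0=0$ on $[a,z]$, then $\mu(\eta,0)=1-O(\eta^2)$, and Lemma \ref{Lcomp}(ii) contradicts \eqref{strict}.
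\end{proof}

\subsection{Location of the zeros.}
A \emph{lobe} is a connected component of $\{x\in(0,\omega):p_0(x)>0\}$. For a zero $z$ of $p_0$, let
\[
A_z(\eta)=(0,z-\eta)\cup\bigcup_j(a_j+\eta,b_j-\eta),
\]
where $(a_j,b_j)$ are the lobes contained in $(z,\omega)$. For $\eta>0$, only finitely many of these intervals are nonempty.

Suppose that $m(0)\ge0$ and $y(0,\omega)\le0$. Then $\int xp_0=1$. The points outside $A_z(\eta)$ at which $p_0>0$ lie within distance $\eta$ of a zero of $p_0$, and their measure tends to zero with $\eta$. Hence
\begin{equation}\label{flat}
\int_{A_z(\eta)}xp_0\,dx=1-o(\eta).
\end{equation}

\begin{lemma}\label{Lzero}
Assume $m(0)\ge0$ and $y(0,\omega)\le0$. Let $0<\ell<z\le\pi$. If $p_0(z)=0$ and every lobe in $(z,\omega)$ has length at most $2\ell$, then
\begin{equation}\label{test}
\cos\ell-S(\ell)/z\le\Phi(z-\ell).
\end{equation}
\end{lemma}
\begin{proof}
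Use case (P) with $\psi=x\one_{A_z(\eta)}$ and $\theta=z+\eta$. By Lemma \ref{Lin}, $\mu(\ell,t)\le\Phi(z-\ell)$. The function $Z(\eta)=Y_z(z+\eta)=\cos\eta-S(\eta)/z$ is decreasing. If $Z(\ell)\le0$, there is nothing to prove. Otherwise, apply Lemma \ref{Lcomp}(ii) and \eqref{flat}.
\end{proof}

In the next two lemmas we make the following assumption.

\medskip\noindent
\textbf{(A).} We have $m(0)>0$ and $y(0,\omega)<0$, and there is a lobe $(x_1,x_2)$ with $x_1\le1.2$ and $x_2\ge2.7$.
\medskip

Under (A), let $w$ be the largest length of a lobe in $(x_2,\omega)$, with $w=0$ if there is none. Then $x_2+w<\omega$. We bound $x_2+\frac34w$ from above using the negative part of $y$, and from below using the positive part.

\begin{lemma}\label{Lup}
Assume (A). If $z\le3.24$ and $(1.2x_1,z)$ is admissible, then $x_2+\frac34w<z$.
\end{lemma}
\begin{proof}
Suppose that $x_2+\frac34w\ge z$. The last assertion of Lemma \ref{Lout} gives $x_2<z$. Hence $w>0$, and there is a lobe $(x_3,x_3+w)$ with $x_3\ge x_2$. The same assertion excludes $x_3=x_2$. Put $\ell=(x_3-x_2)/2$, $b=x_2+\ell$ and $\theta=x_2+\eta$. We use case (N) with
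\[
\psi=x\one_{(0,x_1-\eta)\cup(x_2+\eta,\omega)}-\frac{\theta(\eta)}{b}(x+\eta-\ell)\one_{(x_3-\eta,\,x_3+w-\eta)} .
\]
The subtracted term lies between $0$ and $x$, and vanishes outside $(x_2+\eta,\omega)$. Thus $0\le\psi\le x$, and \eqref{sub} holds by Lemma \ref{Lblocks}(i), (ii) and (iv). Since $n_0$ vanishes on both lobes, $\mu(\eta,0)=1-O(\eta^2)$. At $\eta=\ell$, the weight equals $x\one_{(0,x_1-\ell)\cup(b+w,\omega)}$ almost everywhere.

Let $\rho=z/x_2\in(1,1.2]$. Since $b\le(x_2+\omega)/2\le\frac43x_2$, we have
\[
z+\rho\ell=\rho b=b+(z-x_2)\frac{b}{x_2}\le b+w,\qquad (1.2x_1-\rho\ell)^+\ge(x_1-\ell)^+ .
\]
So \eqref{outer} with $\eta=\rho\ell$ gives $0\le\mu(\ell,t)\le G_z(\rho b)$. On the other hand, $s$ increases on $[0,\rho\ell]\subset[0,d]$, and therefore
\[
1-G_z(\rho b)=\rho\int_0^\ell\Big(1+\frac{\tau}{x_2}\Big)s(\rho\tau)\,d\tau>1-G_{x_2}(b).
\]
The decreasing function $Z(\eta)=G_{x_2}(x_2+\eta)$ thus satisfies $Z(\ell)>\sup_t\mu(\ell,t)\ge0$. This contradicts Lemma \ref{Lcomp}(ii).
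\end{proof}

\begin{lemma}\label{Llow}
Assume (A). Then $x_2+\frac34w\ge\pi+x_1^2/20$.
\end{lemma}
\begin{proof}
Write $z=x_2+\frac34w$ and $\Delta=x_1^2/20$, and suppose that $z<\pi+\Delta$. Then $z<3.22$, so
\[
\eta_0:=\frac w2<0.35,\qquad \ell:=\frac{x_2-x_1}{2}\in[0.75,1.61],\qquad b:=\frac{x_1+x_2}{2}\in[1.35,2.21].
\]

\emph{Step 1: the weight.} Take
\[
\theta(\eta)=x_2+\eta\quad(\eta\le\eta_0),\qquad\theta(\eta)=\frac{x_2+\eta_0}{x_2-\eta_0}\,(x_2-\eta)\quad(\eta\ge\eta_0),
\]
and use case (P) with
\[
\psi=x\one_{A_{x_2}(\eta)}-\frac{x_1}{2}\,\frac{\theta(\eta)}{\theta(\eta_0)}\,\one_{(\max\{x_1-\eta,\eta\},\,x_1+\eta)} .
\]
The last interval lies in $(x_1/2,x_2-\eta)$, and $\theta\le\theta(\eta_0)$. Hence $0\le\psi\le x$. The lobes in $(x_2,\omega)$ contribute only for $\eta<\eta_0$, so \eqref{sub} holds by Lemma \ref{Lblocks}(i), (iii) and (v). From \eqref{flat} and $p_0(x_1)=0$, we get $\mu(\eta,0)=1-o(\eta)$.

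At $\eta=\ell$, the subtracted term is at least $\tau x\one_{(\ell,b)}$, where $\tau=x_1/(2x_2)$. We have $\sin x\ge0.68$ on $[\ell,b]$ and $b^2-\ell^2=x_1x_2$. Lemma \ref{Lin} therefore gives
\begin{equation}\label{term}
\mu(\ell,t)\le(1-\tau)\Phi(b)+\tau\Phi(\ell)\le\Phi(b)-\frac{0.68}{4\pi}x_1^2\le\Phi(b)-\Delta .
\end{equation}

\emph{Step 2: the comparison function.} Let $LZ+Z=0$, $Z(0)=1$ and $Z'(0)=0$. For $0\le\eta\le\eta_0$,
\[
0\le-Z'(\eta)=\Big(1+\frac{\eta}{x_2}\Big)\sin\eta\le1.13\,\eta,\qquad
Y_z'\big(z-\tfrac52\eta\big)=\Big(1-\frac{5\eta}{2z}\Big)\sin\frac{5\eta}{2}\ge1.4\,\eta .
\]
Since $z-\frac52\eta_0=x_2-\eta_0$, these bounds and their integrals show that $E(\eta)=Z(\eta)-Y_z(x_2-\eta)$ satisfies $E(\eta_0)\ge0$ and $E'(\eta_0)\ge0$.

On $[\eta_0,\ell]$ we have $LE+E=0$. The solution of this equation with data $(1,0)$ at $\eta_0$ is
\[
U(\eta)=\cos(\eta-\eta_0)+\frac{S(\eta-\eta_0)}{x_2-\eta_0}.
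\]
It is positive, because $\eta-\eta_0\le1.61$, and on $[\pi/2,1.61]$ we have $S\ge1$ and $\cos>-0.04$. The Wronskian $E'U-EU'$ is nonnegative at $\eta_0$ and keeps its sign. Hence $E/U$ is nondecreasing, and
\begin{equation}\label{ZY}
Z(\eta)\ge Y_z(x_2-\eta)\ge Y_z(b),\qquad\eta_0\le\eta\le\ell .
\end{equation}

\emph{Step 3: conclusion.} For $b<z'\le b+\pi$, we have $0<S(z'-b)\le(z'-b)^2/2$, so
\[
-\frac{\partial}{\partial z'}Y_{z'}(b)=\frac{b}{z'}\sin(z'-b)+\frac{S(z'-b)}{z'^2}\in(0,1].
\]
It follows that $Y_z(b)>Y_{\pi+\Delta}(b)\ge\Phi(b)-\Delta$. By \eqref{term} and \eqref{ZY}, $Z$ is positive on $[0,\ell]$ and $Z(\ell)>\sup_t\mu(\ell,t)$. This contradicts Lemma \ref{Lcomp}(ii).
\end{proof}

\section{Dirichlet Control Problem.}
In this section $\epsilon=0$ and $\pi^2<\lambda\le\Lambda_0$. We first find admissible pairs, and then show that Lemmas \ref{Lup} and \ref{Llow} are incompatible below the threshold.

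\begin{lemma}\label{LB}
For $\pi<z<\omega$, we have $B(z)>R(z-\pi)/d$.
\end{lemma}
\begin{proof}
Write $W(z)=zB(z)=Rz-V(z)$, where
\[
V(z)=R\int_z^\omega x\,s(x-z)\,dx+s(\omega-z)\ge0 .
\]
Differentiating twice gives $V''=Rz+(k-1)V$, so $W''+W=-kV\le0$. Also $W(\omega)=R\omega$, and $W(\pi)\ge0$ by \eqref{BF}. Since $d<\pi$, the maximum principle and the concavity of the sine give
\[
W(z)\ge R\omega\,\frac{\sin(z-\pi)}{\sin d}\ge R\omega\,\frac{z-\pi}{d}.
\]
Divide by $z<\omega$.
\end{proof}

\begin{lemma}\label{Lrigid}
Let $y$ be extremal for $(\lambda,0)$. Then $\lambda=\Lambda_0$. After replacing $y$ by $-y$ if necessary, we have $m(0)>0$, $y(0,\omega)<0$ and $y(0,\cdot)>0$ on $(0,2.7]$, in the variables of \eqref{sc}.
\end{lemma}
\begin{proof}
Both sides of \eqref{test} increase with $z$. Evaluation at the endpoints shows that \eqref{test} fails in each row of the following table.
\[
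\begin{array}{c|c|c|c}
z&\ell&\cos\ell-S(\ell)/z&\Phi(z-\ell)\\\hline
2.5&1&>0.41&<0.29\\
{[1.2,\,2]}&1.1&>0.12&<0.08\\
{[2,\,2.7]}&0.95&>0.45&<0.42
\end{array}
\]

\emph{Step 1: the sign of $m(0)$.} Suppose $m(0)=0$. Then $y(0,\omega)=0$, and Lemma \ref{Lzero} applies to both $y$ and $-y$. Since $\omega-2.5<2$, the first row forces both $y(0,2.5)>0$ and $y(0,2.5)<0$. Hence $m(0)\ne0$, and we may assume $m(0)>0$. Then $y(0,\omega)=-Rm(0)<0$.

\emph{Step 2: assumption (A).} Let $(a,b)$ be a lobe with $0<a<\pi$. By Lemma \ref{LB}, the pair $(a,\pi+d\Phi(a))$ is admissible. Lemma \ref{Lout} gives
\[
b-a<N(a):=\pi+1.36\,\Phi(a)-a .
\]
The function $N$ decreases on $[0,\pi]$, because $a\sin a<2$ there. Moreover, $N(1.2)<2.2$ and $N(2)<1.9$. Lobes in $(\pi,\omega)$ have length less than $1.36$. Thus all lobes in $(1.2,\omega)$ are shorter than $2.2$, and all lobes in $(2,\omega)$ are shorter than $1.9$. By Lemma \ref{Lzero} and the last two rows of the table, $p_0$ has no zero in $[1.2,2.7]$. So (A) holds.

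\emph{Step 3: $x_1=0$.} Suppose $x_1>0$, and put $z=\pi+x_1^2/20<3.22$ and $a=1.2x_1\le1.44$. By Lemma \ref{Llow}, $z\le x_2+\frac34w<\omega$. Let $\ell=\omega-z$ and $\Phi_0=\Phi((a-\ell)^+)$. Then $\Phi_0\le\Phi(1.5)<0.29$. Using $\Phi(x)\le x^3/(3\pi)$ and $\ell((a-\ell)^+)^3\le27a^4/256$, we get
\[
\ell\,\Phi_0\le\frac{27a^4}{768\pi}\le0.034\,x_1^2\le(z-\pi)(1-\Phi_0).
\]
As $d=\ell+z-\pi$, this says that $\Phi_0\le(z-\pi)/d$. By Lemma \ref{LB}, the pair $(a,z)$ is admissible. Lemma \ref{Lup} now contradicts Lemma \ref{Llow}.

\emph{Step 4: $\lambda=\Lambda_0$.} If $\lambda<\Lambda_0$, then $B(\pi)>0$ by \eqref{BF}, so $(0,\pi)$ is admissible. Lemmas \ref{Lup} and \ref{Llow} give $\pi\le x_2+\frac34w<\pi$, which is absurd.
\end{proof}

\begin{theorem}\label{thD}
Let $r>0$, $0\le K<\infty$ and $\epsilon=0$. Then $\lambda_*(0)=\Lambda_0(r,K)$. That is, \eqref{decay} holds for every $\lambda<\Lambda_0$, with $C=C(r,K,\lambda)$, and for no $\lambda>\Lambda_0$. In particular, \eqref{pde}--\eqref{sector} is absolutely stable if and only if $\alpha<\Lambda_0(r,K)$.
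\end{theorem}
\begin{proof}
Lemma \ref{Lroot} gives $\lambda_*(0)\le\Lambda_0$. If the inequality were strict, we could choose $\lambda$ with $\max\{\lambda_*(0),\pi^2\}<\lambda<\Lambda_0$. Lemma \ref{Lext}(i) would give an extremal solution for $(\lambda,0)$, contrary to Lemma \ref{Lrigid}.
\end{proof}

\section{Penalized Control Problem.}
When $\epsilon>0$, the signs of $m$ and of the boundary value need not be opposite. Lemma \ref{Lout} also requires $a+z\le\omega$. For small $\epsilon$, the description of extremal solutions in Lemma \ref{Lrigid} removes both obstacles.

\begin{theorem}\label{thP}
Let $r>0$ and $0\le K<\infty$. There is $\epsilon_0=\epsilon_0(r,K)\in(0,r/\pi^2)$ such that $\lambda_*(\epsilon)=\Lambda_\epsilon(r,K)$ for $0<\epsilon\le\epsilon_0$. For these $\epsilon$, the system \eqref{pde}--\eqref{sector} is absolutely stable if and only if $\alpha<\Lambda_\epsilon(r,K)$.
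\end{theorem}
\begin{proof}
Suppose not. By Lemma \ref{Lroot}, there are $\epsilon_j\downarrow0$ and $\lambda_j\to\Lambda_0$ with
\[
\max\{\lambda_*(\epsilon_j),\pi^2\}<\lambda_j<\Lambda_{\epsilon_j}.
\]
Lemma \ref{Lext} gives extremal solutions $y_j$ for $(\lambda_j,\epsilon_j)$. Along a subsequence, they converge in $C^1$ to an extremal solution for $(\Lambda_0,0)$.

We apply Lemma \ref{Lrigid} to the limit, changing all signs if necessary. It shows that, for large $j$, the rescaled solution $y_j$ satisfies (A), and that the left endpoint $x_1^{(j)}$ of its lobe tends to zero. Since $\Lambda_0>\pi^2$, for large $j$ we have
\[
1.2x_1^{(j)}+\pi\le\sqrt{\lambda_j},\qquad r/\lambda_j>\epsilon_j .
\]
Also $B(\pi)>0$, by \eqref{BF} and $\lambda_j<\Lambda_{\epsilon_j}$. Hence $(1.2x_1^{(j)},\pi)$ is admissible for the $j$th problem. Lemma \ref{Lup} gives $x_2+\frac34w<\pi$ for $y_j$, and Lemma \ref{Llow} gives the opposite inequality.
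\end{proof}

\begin{remark}
By Lemma \ref{Lroot}, a small penalty lowers the exact threshold by $C_0\epsilon+O(\epsilon^2)$. The gain stays fixed as $\epsilon\to0$, and the threshold remains above $\pi^2$. For $\epsilon_0<\epsilon<r/\pi^2$, we have proved only the upper bound $\lambda_*(\epsilon)\le\Lambda_\epsilon$.
\end{remark}

\section{Examples.}\label{secE}
\begin{example}[Destabilization by damping]
Let $\epsilon=0$ and $K>0$. By Lemma \ref{Lroot}, we can choose $\alpha$ with
\[
\Lambda_0(r,K)<\alpha<\Lambda_0(r,0).
\]
Theorem \ref{thD} with $K=0$ shows that the loop is exponentially stable for $g=cy$, for every constant $c\ge0$. The monotone damping $g(y)=K\min\{y,0\}$ has slopes in $[0,K]$. Nevertheless it admits the growing solution $e^{(\alpha-\Lambda_0(r,K))t}\phi$, with $\phi$ as in Lemma \ref{Lroot}. Thus the Aizerman property, that stability for all constant slopes in a sector implies absolute stability, fails for every $r>0$ and $K>0$.

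For $r=10$, the roots of \eqref{F} are approximately $17.1$, $15.1$ and $12.5$ for $K=0$, $100$ and $1000$. For any $r>0$, the loop is absolutely stable in every finite sector $[0,K]$ if and only if $\alpha\le\pi^2$.
\end{example}

\begin{example}[The forced Chafee-Infante equation]
Let $\delta,A>0$ and $K=3\delta A^2$, and consider
\[
y_t-y_{xx}=\alpha y-\delta y^3+f(t,x),\qquad y(t,0)=0,\qquad\epsilon y_x(t,1)+y(t,1)=-r(x,y)+h(t).
\]
Let $y_1,y_2$ be solutions with the same $f$ and $h$, and with $|y_i|\le A$. Their difference solves \eqref{lin} and \eqref{bc} with $c=\delta(y_1^2+y_1y_2+y_2^2)\in[0,K]$. For $0\le\epsilon\le\epsilon_0(r,K)$ and $0<\gamma<\Lambda_\epsilon(r,K)-\alpha$, Theorems \ref{thD} and \ref{thP} give
\[
\norm{y_1(t)-y_2(t)}\le Ce^{-\gamma t}\norm{y_1(0)-y_2(0)}.
\]

For $\epsilon=0$, the bound on $\alpha$ cannot be raised. Let $\Lambda_0(r,K)<\alpha<\Lambda_0(r,0)$. Choose a smooth $\bar y$ with $\bar y(0)=0$ and $\max|\bar y|<A$, such that $3\delta\bar y^2$ is close in $L^1$ to $K\one_{(\pi/\sqrt\alpha,1)}$. For $\rho\in[0,1]$ and small $\tau$, solve
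\[
\varphi''+\big(\alpha-3\delta\rho^2\bar y^2-\delta\tau^2\varphi^2\big)\varphi=0,\qquad\varphi(0)=0,\quad\varphi'(0)=1 .
\]
At $\tau=0$, Lemma \ref{Lroot} shows that $\varphi(1)+r(x,\varphi)$ is positive for $\rho=0$ and negative for $\rho=1$. These signs persist for small $\tau>0$, so the expression vanishes for some $\rho$. The functions $\rho\bar y\pm\tau\varphi$ are then distinct steady states, bounded by $A$, for the same time-independent $f$ and $h$.
\end{example}

\section*{Appendix.}
\begin{proof}[Proof of Lemma \ref{Lreg}]
Put $\rho=r/(1+\epsilon)$ and $v=y+\rho x(x,y)$. The map $y\mapsto v$ is an isomorphism of each $H^s$, $0\le s\le2$, uniformly in $\epsilon$. We have $v(t,0)=0$ and $\epsilon v_x(t,1)+v(t,1)=0$. Let $\mathcal A$ be $-\partial_x^2$ with these boundary conditions. Then
\[
v_t+\mathcal Av=f:=(\alpha-c)y+\rho x\big[v_x(t,1)-v(t,1)+(x,(\alpha-c)y)\big],\qquad\norm f\le C\norm v_{7/4}.
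\]
The operator $\mathcal A$ is self-adjoint, and $(\mathcal Av,v)\ge\norm{v_x}^2\ge\frac{\pi^2}{4}\norm v^2$. Hence $\norm v_2\le C\norm{\mathcal Av}$. By interpolation, $\norm v_{7/4}\le C\norm{\mathcal A^{7/8}v}$, with $C$ independent of $\epsilon$. For $0<t_0<t\le1$, Duhamel's formula gives
\[
\norm{v(t)}_{7/4}\le C(t-t_0)^{-7/8}\norm{v(t_0)}+C\int_{t_0}^t(t-\tau)^{-7/8}\norm{v(\tau)}_{7/4}\,d\tau .
\]
Apply the singular Gronwall inequality \cite[Lemma 7.1.1]{He} and let $t_0\to0$. This yields $\norm{v(t)}_{7/4}\le Ct^{-7/8}\norm{v(0)}$.

Consequently $\int_0^1\norm f\,dt\le C\norm{v(0)}$, which gives the $L^2$ bound on $[0,1]$. Also $\norm{f(t)}\le C\norm{v(0)}$ on $[1/4,1]$. Testing the equation with $(t-\frac14)\mathcal Av$ on that interval gives the bounds on $\norm v_2$ and $\norm{v_t}$.
\end{proof}

\end{document}
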